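\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sys}{\mathcal{S}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arccot}{arccot}

\title{The Exact Price of an Unbiased Linear Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
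\maketitle

\begin{abstract}
We determine the optimal trade-off between bias, variance, and cost for linear solvers that access the matrix through matrix-vector products. For every condition number, every error level, and every weighting of bias against variance from mean squared error to exact unbiasedness, an explicit formula gives the minimax expected number of products to within one product. The lower bound holds for all randomized algorithms. The optimum is attained by a randomly truncated momentum method, whose survival probabilities follow a $\sech^2$ law in the unbiased case. We also give an on-the-fly truncation rule for the conjugate gradient algorithm that is unbiased and guarantees a prescribed variance, with no diminishing returns assumption. On every spectral measure, its cost is within a factor $O(\log\kappa)$ of that of any solver with the same guarantee. We prove that this logarithm is necessary.
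\end{abstract}

\section{Introduction}

\subsection*{The problem}
An outer iteration that calls a linear solver many times can average out the solver's noise, but it accumulates the solver's bias. This is the case for unbiased solvers in applications such as Gaussian process training. For deterministic truncation, the cost of accuracy is classical. On positive definite systems with condition number $\kappa$, the conjugate gradient algorithm (CG) needs, in the worst case,
\begin{equation}\label{eq:cheb}
\left\lceil \frac{\arcosh(V^{-1/2})}{\tau}\right\rceil \text{ iterations},\qquad
\tau:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx\frac{2}{\sqrt\kappa},
\end{equation}
to reach relative squared energy error $V$. We ask what replaces this Chebyshev bound when the solver is randomized and its bias is penalized or forbidden. We also ask how much of the instance-wise optimality of CG an unbiased solver can keep.

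\subsection*{Russian roulette estimators}
Russian roulette stops an iteration at a random time and divides each computed increment by the probability of reaching it. The result is unbiased. When all increments are known in advance, the best stopping distribution can be computed by the methods of Rhee and Glynn \cite{RG} and Kahal\'e \cite{Kahale}. A Krylov method, however, learns an increment only by paying for it.

\subsection*{Existing methods}
ULISSE \cite{FE} and RR-CG \cite{Pot} truncate CG with exponentially decaying probabilities that are fixed beforehand. Han, Avron, and Shin \cite{HAS} optimize the random degree of a Chebyshev expansion, and Xu et al.\ \cite{Xu} optimize a variance upper bound derived from the Chebyshev estimate. Luo and Sch\"afer \cite{LS}, whose work is our starting point, adapt the probabilities to the observed progress of CG. Their AS-CG estimator is the best roulette for its cost if the improvements of CG decrease from step to step. They show that exact on-the-fly optimality is impossible without this diminishing returns property, and their fallback has no bound on its loss. They also note that the variance cannot be prescribed in advance.

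These optimality statements each concern one family of estimators. For arbitrary randomized algorithms, Derezi\'nski, Epperly, and Meyer \cite{DEM}, building on Chewi et al.\ \cite{Chewi}, prove that relative residual $\epsilon$ requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ products for positive definite systems and $\Omega(\kappa\log(1/\epsilon))$ for general ones. Their constants are within a factor of about four of the upper bounds, and Shamir \cite{Shamir} gives a short proof of the rates. These bounds concern a fixed budget and a constant success probability. They do not distinguish bias from variance.

\subsection*{Our approach: damped Chebyshev rotations}
Chebyshev polynomials arise by rotating a planar vector repeatedly. We shrink one coordinate of this vector between rotations. The squared length removed in each step is exactly that step's contribution to the risk of a randomly truncated solver, so the initial squared length bounds the risk on the whole spectral interval. Choosing the damping is a scalar variational problem with an explicit solution. Its Lagrange multiplier turns out to be a convergence curve of CG, which supplies the hard instance. A random rotation argument then extends the lower bound to all algorithms.

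\subsection*{Summary of contributions}
We measure the error by the variance plus $s$ times the squared bias, for $1\le s\le\infty$. Theorem~\ref{thm:main} shows that the least expected number of products with which any algorithm guarantees relative error $V$ lies between $\Phi_s(V)/\tau-1$ and $\Phi_s(V)/\tau$, for an explicit function $\Phi_s$. For unbiased solvers,
\begin{equation}\label{eq:Phiinf}
\Phi_\infty(V)=
\begin{cases}
\artanh\sqrt{1-2V}+\dfrac{3}{\sqrt3+\sqrt{1-2V}}, & V\le 1/2,\\[2ex]
\dfrac{3\sqrt3}{2(1+V)}, & V\ge 1/2.
\end{cases}
\end{equation}
For large $\kappa$ and small $V$, removing all bias therefore costs about $0.376\sqrt\kappa$ products more than \eqref{eq:cheb}, whatever the accuracy. The case $s=1$ shows that random stopping beats the Chebyshev bound in mean square. Corollary~\ref{cor:general} covers indefinite and nonsymmetric systems.

Theorem~\ref{thm:adaptive} gives an unbiased on-the-fly version of CG that meets a prescribed variance on every system, is nearly minimax, and is instance optimal up to a factor $O(\log\kappa)$. Theorem~\ref{thm:log} shows that no algorithm improves the order of this factor. We work in exact arithmetic with known bounds on the spectrum. As in \cite{DEM,Shamir}, the dimension is unrestricted.

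\section{Our Method}

\subsection{Krylov subspace methods and their truncation}
Let $A$ be real, symmetric, and invertible, let $b\ne0$, and let $x^*=A^{-1}b$. We fix $\beta\in\{0,1,2\}$ and write $\|x\|^2=x^\top|A|^\beta x$, which gives the Euclidean, energy, or residual norm. The \emph{spectral measure} $\nu$ of the system assigns to each eigenvalue the squared Euclidean length of the corresponding component of $b$. With $\K_j=\spn\{b,\dots,A^{j-1}b\}$ and $\K_0=\{0\}$, put
\begin{equation}\label{eq:improve}
E_j:=\min_{x\in\K_j}\|x-x^*\|^2=\min_{\deg P\le j,\;P(0)=1}\int P(\lambda)^2|\lambda|^{\beta-2}\,d\nu,
\qquad a_j:=E_j-E_{j+1}.
\end{equation}
We call the $a_j$ the \emph{improvements}. They sum to $\|x^*\|^2$, and diminishing returns means that they decrease.

\subsubsection{Conjugate gradient}
For positive definite $A$ and $\beta=1$, CG started at zero attains the minima in \eqref{eq:improve}. If $r_j$ is its residual, $\rho_j=\|r_j\|_2^2$, and $\alpha_j$ is its step size, then $a_j=\alpha_j\rho_j$. It is known that both $a_j$ and $\rho_j$ can be prescribed \cite{HS,Meurant}. We need this in the following form. For positive $a=(a_0,\dots,a_{n-1})$ and $\rho=(\rho_0,\dots,\rho_{n-1})$, define a symmetric tridiagonal matrix $J=J(a,\rho)$ by
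\begin{equation}\label{eq:J}
\zeta^\top J\zeta=\sum_{j=0}^{n-1}\frac{(\phi_j-\phi_{j+1})^2}{a_j},
\qquad \phi_j:=\sqrt{\rho_j}\,\zeta_j,\quad \phi_n:=0 .
\end{equation}
We always pair it with the right-hand side $\sqrt{\rho_0}\,e_0$.

\begin{lemma}\label{lem:J}
CG applied to $J(a,\rho)$ has improvements $a_j$ and squared residuals $\rho_j$. Every positive definite system on which CG produces these data and then terminates has the same spectral measure as $J(a,\rho)$. If two systems share their first $k$ pairs $(a_j,\rho_j)$, their spectral measures have the same moments up to degree $2k-1$.
\end{lemma}

\begin{proof}
Here $\K_k=\spn\{e_0,\dots,e_{k-1}\}$. Let $x_k\in\K_k$ have $j$th entry $(a_j+\dots+a_{k-1})/\sqrt{\rho_j}$ for $j<k$. Polarizing \eqref{eq:J} gives $\zeta^\top Jx_k=\phi_0-\phi_k$. The residual of $x_k$ is thus $\sqrt{\rho_k}\,e_k\perp\K_k$ for $k<n$, and zero for $k=n$. Hence $x_k$ is the CG iterate, and $x_k^\top Jx_k=a_0+\dots+a_{k-1}$.

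The second claim is the standard relation between CG and the Lanczos process \cite[Section~6.7]{Saad}. In the basis $r_j/\sqrt{\rho_j}$, the restriction of $A$ to the Krylov space has diagonal $\rho_j/a_j+\rho_j/a_{j-1}$, with $1/a_{-1}:=0$, and off-diagonal $-\sqrt{\rho_j\rho_{j+1}}/a_j$. Finally, $e_0^\top J^ie_0$ for $i\le2k-1$ involves only the leading $k\times k$ block of $J$, which is the matrix \eqref{eq:J} of the first $k$ pairs.
\end{proof}

\subsubsection{Randomized truncation}
For $1\le s\le\infty$, the \emph{risk} of a random vector $X$ is
\[
\Risk_s(X):=\E\|X-\E X\|^2+s\,\|\E X-x^*\|^2,
\]
with $\infty\cdot0=0$. It is infinite if $X$ is not square integrable. For an integer $s$, the average of $s$ independent copies has mean squared error $\Risk_s(X)/s$. A finite risk for $s=\infty$ forces $X$ to be unbiased.

Put $\theta=1/s$. Given vectors $x_0=0,x_1,x_2,\dots$ and a finite random index $T$ with survival probabilities $Q_j=\PP(T>j)$, all positive if $\theta=0$, define
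\begin{equation}\label{eq:RR}
X=\sum_{j<T}\frac{x_{j+1}-x_j}{\theta+(1-\theta)Q_j}.
\end{equation}
This is Russian roulette for $s=\infty$, and it is $x_T$ for $s=1$. We use the convex decreasing function $\ell:[0,1]\to[0,s]$ and its inverse $q$,
\[
\ell(Q)=\frac{1-Q}{\theta+(1-\theta)Q},\qquad q(u)=\frac{1-\theta u}{1+(1-\theta)u}.
\]
For $s=\infty$, the next identity is a form of the variance formula in \cite{RG}.

\begin{lemma}\label{lem:risk}
Let $u_j=\ell(Q_j)$ and $u_{-1}=0$. Whenever the sum is finite,
\[
\Risk_s(X)=\sum_{j\ge0}(u_j-u_{j-1})\|x_j-x^*\|^2 .
\]
For the CG iterates in the energy norm, this equals $\sum_ja_ju_j$.
\end{lemma}

\begin{proof}
If $\theta=1$, then $u_j-u_{j-1}=\PP(T=j)$ and the claim is immediate. Otherwise let $\tilde T=\infty$ with probability $\theta$, independently of $T$, and let $\tilde T=T$ in the remaining case. Then $D_j=\mathbf 1\{\tilde T>j\}/\PP(\tilde T>j)$ is a martingale with $D_{-1}=1$ and $\E D_j^2=1+(1-\theta)u_j$. The series
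\[
Z=\sum_{j\ge0}(D_j-D_{j-1})(x^*-x_j)
\]
converges almost surely and in $L^2$. It has mean zero, and $\E\|Z\|^2$ is $1-\theta$ times the claimed sum. On $\{\tilde T<\infty\}$, summation by parts gives $Z=X-x^*$. This settles $\theta=0$.

For $0<\theta<1$, $Z$ is constant on $\{\tilde T=\infty\}$, and $\E Z=0$ identifies the constant as $-(s-1)(\E X-x^*)$. Therefore
\[
\E\|Z\|^2=(1-\theta)\big(\E\|X-x^*\|^2+(s-1)\|\E X-x^*\|^2\big)=(1-\theta)\Risk_s(X).
\]
The formula for CG follows by another summation by parts.
\end{proof}

\subsection{The optimization problem}
A \emph{solver} receives $b$ and requests products $Ax$ for vectors $x$ of its choice. After an almost surely finite number $M$ of products, it returns a vector $X$. Its queries, stopping decisions, and output are arbitrary measurable functions of its random seed and of what it has seen. In particular, it need not stay in a Krylov space.

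Fix $0<\mu<L$ and $\kappa=L/\mu$, so that $\cosh\tau=(L+\mu)/(L-\mu)$. Let $\Sys$ be the class of symmetric systems of any dimension with spectrum in $[\mu,L]$. For $0<V<s$, we seek
\begin{equation}\label{eq:problem}
\begin{aligned}
C_s(\kappa,V):=\inf_{\text{solvers}}\quad&\sup_{(A,b)\in\Sys}\E M\\
\text{s.t.}\quad&\Risk_s(X)\le V\|x^*\|^2\quad\text{for all }(A,b)\in\Sys .
\end{aligned}
\end{equation}
If $V\ge s$, the output $X=0$ already satisfies the constraint.

\subsection{Solving the optimization problem}

\subsubsection{The truncation profile}
For $0<h<s$ and $0\le u<s$, define
\[
f(h):=\min_{0\le u<h}\frac{q(u)}{\sqrt{h-u}},\qquad
R(u):=u+\tfrac12(1-\theta u)\big(1+(1-\theta)u\big).
\]
Since $R'(u)=\frac12+(1-\theta)(1-\theta u)$, the function $R$ increases from $1/2$ to $s$. The logarithmic derivative in $u$ of the quotient defining $f$ is $\frac1{2(h-u)}-\frac1{2(R(u)-u)}$, which has the sign of $R(u)-h$. The minimizer is therefore the continuous nondecreasing function
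\[
U(h)=0\quad(h\le\tfrac12),\qquad U(h)=R^{-1}(h)\quad(h\ge\tfrac12).
\]
Define $y(t)$, $u(t)$, and $Q(t)$ by
\begin{equation}\label{eq:ode}
y(0)=0,\qquad y'=\sqrt{V+y^2-u},\qquad u=U(V+y^2),\qquad Q=q(u),
\end{equation}
up to the time $t_*$ at which $V+y^2$ reaches $s$. If $s=\infty$, then $t_*=\infty$. If $s<\infty$, then $h-U(h)$ has a simple zero at $h=s$, so $t_*$ is finite and $y'(t_*)=0$. In that case we continue with $y=\sqrt{s-V}$, $u=s$, and $Q=0$. The profile $Q$ is nonincreasing, and we set
\begin{equation}\label{eq:Phi}
\Phi_s(V):=\int_0^\infty Q(t)\,dt=\int_0^{\sqrt{s-V}}f(V+y^2)\,dy .
\end{equation}

For $h\le1/2$ we have $f(h)=h^{-1/2}$. For $h\ge1/2$,
\begin{align*}
U(h)&=\tfrac13(2h-1), & f(h)&=\tfrac{3\sqrt3}{2}(1+h)^{-3/2} && (s=\infty),\\
U(h)&=2h-1, & f(h)&=2\sqrt{1-h} && (s=1).
\end{align*}
Put $\sigma=\sqrt{\max\{1-2V,0\}}$ and $t_0=\artanh\sigma$. Integration gives \eqref{eq:Phiinf} and
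\begin{equation}\label{eq:Phi1}
\Phi_1(V)=\artanh\sigma+(1-V)\arccot\sigma-\sigma/2 .
\end{equation}
For $t<t_0$ we have $y=\sqrt V\sinh t$ and $Q=1$. For $t_0\le t<t_*$,
\begin{equation}\label{eq:laws}
Q(t)=\begin{cases}
\dfrac{3}{2(1+V)}\sech^2\Big(\dfrac{t-t_0}{\sqrt3}+\artanh\dfrac{\sigma}{\sqrt3}\Big), & s=\infty,\\[2ex]
2(1-V)\cos^2(t-t_0+\arctan\sigma), & s=1 .
\end{cases}
\end{equation}
The function $w$ in the next lemma acts as a Lagrange multiplier.

\begin{lemma}\label{lem:profile}
Let $w=Q/(2y'^2)>0$ on $[0,t_*)$.
\begin{itemize}
\item[(a)] For all $t\ge0$, $y(t+\tau)\le y(t)\cosh\tau+y'(t)\sinh\tau$.
\item[(b)] For $t<t_*$, $Q(t)$ minimizes $p\mapsto p+w(t)\ell(p)$ over $[0,1]$.
\item[(c)] $(wy')'=-wy$, and $\int_0^t w\,(u-V)\to0$ as $t\uparrow t_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $y$ is $C^1$ and piecewise $C^2$. Differentiating \eqref{eq:ode} gives $y''=(1-U')y\le y$ before $t_*$, and $y''=0\le y$ afterwards. By variation of constants, the left side of (a) minus the right side is $\int_0^\tau\sinh(\tau-t')\,(y''-y)(t+t')\,dt'\le0$.

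(b) We have $\ell'(Q)=-(1+(1-\theta)u)^2$. If $V+y^2\ge1/2$, then $y'^2=R(u)-u$, so $w=(1+(1-\theta)u)^{-2}$ and $1+w\ell'(Q)=0$. Otherwise $Q=1$ and $w>1$, so $1+w\ell'(1)<0$. Convexity gives the claim in both cases.

(c) The minimizer $U(h)$ is locally constant for $h<1/2$ and is a stationary point for $h>1/2$. Hence $f'(h)=-\frac12q(U(h))(h-U(h))^{-3/2}$. Differentiating $2wy'=f(V+y^2)$ gives $(wy')'=-wy$. It follows that $(wyy')'=w(y'^2-y^2)=w(V-u)$, so the integral equals $-\frac12yf(V+y^2)$. For $s=\infty$ this is $O(y^{-2})$ with $y\to\infty$. For $s<\infty$, $y$ is bounded and $f=\sqrt2\,(1-\theta u)^{1/2}(1+(1-\theta)u)^{-3/2}\to0$.
\end{proof}

\subsubsection{An estimator that attains the profile}

\begin{definition}\label{def:DC}
Let $Q_j=Q(j\tau)$ and $u_j=u(j\tau)$. Starting from $Y_0=0$ and $v_0=\sqrt V$, compute the scalars
\begin{equation}\label{eq:scalars}
\hat v_j=\sqrt{V+Y_j^2-u_j},\qquad
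\begin{pmatrix}v_{j+1}\\Y_{j+1}\end{pmatrix}
=\begin{pmatrix}\cosh\tau&\sinh\tau\\ \sinh\tau&\cosh\tau\end{pmatrix}
\begin{pmatrix}\hat v_j\\Y_j\end{pmatrix}.
\end{equation}
Put $\bar\lambda=(L+\mu)/2$, $\omega_0=0$, and $\omega_j=\hat v_{j-1}/v_{j+1}$ for $j\ge1$. The \emph{damped Chebyshev estimator} is \eqref{eq:RR} applied to the iteration
\begin{equation}\label{eq:momentum}
x_{-1}=x_0=0,\qquad x_{j+1}=x_j+\omega_j(x_j-x_{j-1})+\frac{1+\omega_j}{\bar\lambda}(b-Ax_j).
\end{equation}
\end{definition}

The estimator uses no inner products and does not depend on $\beta$.

\begin{lemma}\label{lem:upper}
The damped Chebyshev estimator is well defined. On every system in $\Sys$, it satisfies $\Risk_s(X)\le V\|x^*\|^2$ and $\E M\le\Phi_s(V)/\tau$.
\end{lemma}

\begin{proof}
Suppose that $Y_j\ge y(j\tau)$, as holds for $j=0$. By \eqref{eq:ode}, $\hat v_j$ is real and $\hat v_j\ge y'(j\tau)\ge0$. Lemma~\ref{lem:profile}(a) then gives $Y_{j+1}\ge y((j+1)\tau)$. So the recursion never breaks down, and every $v_j$ is positive because $\hat v_0>0$. The matrix in \eqref{eq:scalars} preserves the difference of the squared coordinates. Hence $v_j^2=V+Y_j^2-u_{j-1}$, and
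\begin{equation}\label{eq:loss}
v_j^2-\hat v_j^2=u_j-u_{j-1}\ge0 .
\end{equation}

Let $c_j=\hat v_j/v_j$ and $\chi=(1-\lambda/\bar\lambda)\cosh\tau$, which maps $[\mu,L]$ onto $[-1,1]$. Define polynomials in $\lambda$ by $F_0=\sqrt V$, $H_0=0$, and
\begin{equation}\label{eq:rotation}
F_{j+1}=\chi c_jF_j-(1-\chi^2)H_j,\qquad H_{j+1}=c_jF_j+\chi H_j .
\end{equation}
For $|\chi|\le1$, this step damps the first coordinate of $(F_j,\sqrt{1-\chi^2}H_j)$ and then rotates the vector. Thus
\[
F_{j+1}^2+(1-\chi^2)H_{j+1}^2=F_j^2+(1-\chi^2)H_j^2-(1-c_j^2)F_j^2,
\]
and $\sum_j(1-c_j^2)F_j^2\le V$ on $[\mu,L]$. At $\lambda=0$, comparison with \eqref{eq:scalars} shows that $F_j(0)=v_j$ and $H_j(0)\sinh\tau=Y_j$. The polynomials $P_j=F_j/v_j$ therefore have degree at most $j$ and $P_j(0)=1$. By \eqref{eq:loss},
\begin{equation}\label{eq:sos}
\sum_{j\ge0}(u_j-u_{j-1})P_j(\lambda)^2\le V\qquad\text{for all }\lambda\in[\mu,L].
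\end{equation}

For $j\ge1$, \eqref{eq:rotation} gives $\chi F_j+(1-\chi^2)H_j=c_{j-1}F_{j-1}$, so $F_{j+1}=(1+c_j)\chi F_j-c_{j-1}F_{j-1}$. Dividing by $v_{j+1}$ and using $P_j(0)=1$ to identify the first coefficient, we obtain
\[
P_1=1-\lambda/\bar\lambda,\qquad P_{j+1}=(1+\omega_j)(1-\lambda/\bar\lambda)P_j-\omega_jP_{j-1}.
\]
Hence the iterates \eqref{eq:momentum} satisfy $x^*-x_j=P_j(A)x^*$. Lemma~\ref{lem:risk} and \eqref{eq:sos} give the risk bound. Since $x_1$ needs no product and $Q$ is nonincreasing, $\E M=\sum_{j\ge1}Q(j\tau)\le\Phi_s(V)/\tau$.
\end{proof}

\subsubsection{Hard systems}
We now show that $w$, integrated over intervals of length $\tau$, is the sequence of improvements of a system in $\Sys$.

\begin{lemma}\label{lem:hard}
For every $\epsilon>0$, there is a system in $\Sys$ whose improvements have the following property. Every sequence $Q_j\in[0,1]$ with $\sum_ja_j\ell(Q_j)\le V\sum_ja_j$ satisfies $\tau\sum_{j\ge0}Q_j\ge\Phi_s(V)-\epsilon$.
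\end{lemma}

\begin{proof}
Choose $0<t_1<t_*$ and let $n=\lceil t_1/\tau\rceil$. For $j<n$, put $I_j=[j\tau,(j+1)\tau]\cap[0,t_1]$ and $a_j=\int_{I_j}w$. For any sequence as in the statement, Lemma~\ref{lem:profile}(b) gives
\begin{equation}\label{eq:duality}
\tau\sum_{j\ge0}Q_j\ge\sum_{j<n}\int_{I_j}\big[Q_j+w(t)(\ell(Q_j)-V)\big]dt
\ge\int_0^{t_1}\big[Q(t)+w(t)(u(t)-V)\big]dt .
\end{equation}
By Lemma~\ref{lem:profile}(c), the right side tends to $\Phi_s(V)$ as $t_1\uparrow t_*$. It remains to realize the $a_j$ in $\Sys$. We may assume $\beta=1$, since by \eqref{eq:improve} multiplying the spectral measure by $\lambda^{1-\beta}$ transfers the improvements to the other norms.

Take $J=J(a,\rho)$ with $\rho_j=\bar\lambda/(1/a_{j-1}+1/a_j)$. This makes every diagonal entry equal to $\bar\lambda$, a choice suggested by the scaling theorem of Forsythe and Straus \cite{FS}. Changing the sign of every second coordinate turns $J$ into $2\bar\lambda I-J$. So $J\succeq\mu I$ implies $J\preceq LI$. From \eqref{eq:J} and $1-\mu/\bar\lambda=1/\cosh\tau$,
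\begin{equation}\label{eq:form}
\cosh\tau\cdot\zeta^\top(J-\mu I)\zeta=\sum_{j<n}\frac{\phi_j^2+\phi_{j+1}^2-2\phi_j\phi_{j+1}\cosh\tau}{a_j}.
\end{equation}

Let $g=wy'/y$, which is positive on $(0,t_*)$. Put $g_j=g(j\tau)$ for $1\le j<n$, and $g_0=\infty$. Lemma~\ref{lem:profile}(c) gives $g'=-w-g^2/w$. Fix $j<n$, and for $t\in I_j$ with $t>j\tau$ put
\[
S=\int_{j\tau}^tw,\qquad B=1-\frac S{g_j},\qquad D=1+\frac Sg,\qquad \Pi=BD .
\]
Since $g'<-w$, we have $0<g<g_j-S$. Hence $B>0$ and $\Pi-1=S(B/g-1/g_j)>0$. Using $B'=-w/g_j$ and $D'=wD/g+S/w$, we find
\[
\Pi'=\frac{wD(\Pi-1)}{S}+\frac{SB}{w}\ge2\sqrt{\Pi(\Pi-1)},
\qquad\text{that is,}\qquad \big(\arcosh\sqrt\Pi\big)'\ge1 .
\]
If $j\le n-2$, then $I_j$ has length $\tau$, so $BD\ge\cosh^2\tau$ at its right end. There $B\phi_j^2+D\phi_{j+1}^2\ge2\phi_j\phi_{j+1}\cosh\tau$, which says that the $j$th term of \eqref{eq:form} is at least $\phi_j^2/g_j-\phi_{j+1}^2/g_{j+1}$. The last term is $\phi_{n-1}^2/a_{n-1}\ge\phi_{n-1}^2/g_{n-1}$, because $B>0$. These lower bounds sum to $\phi_0^2/g_0=0$. Thus $J\succeq\mu I$.
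\end{proof}

\subsubsection{From arbitrary solvers to truncation probabilities}
The next lemma extracts survival probabilities from any solver. The rotation argument in its first step is due to \cite{Chewi}, in the form used in \cite{Shamir}. The other two steps account for bias, variance, and the random stopping time. Part (c) is needed only in Sections~\ref{sec:adaptive} and~\ref{sec:log}.

\begin{lemma}\label{lem:transfer}
Let $\Sigma\subset\R\setminus\{0\}$. Suppose that a solver has $\Risk_s(X)\le V\|x^*\|^2$ on all symmetric systems with spectrum in $\Sigma$. Let $\cost(\nu)$ be the supremum of $\E M$ over those systems that have spectral measure $\nu$. For every finite family of such measures, there are sequences $1=Q_0^\nu\ge Q_1^\nu\ge\dots\ge0$ such that
\begin{itemize}
\item[(a)] $\sum_{j\ge1}Q_j^\nu\le\cost(\nu)$;
\item[(b)] $\sum_ja_j\ell(Q_j^\nu)\le V\sum_ja_j$, where the $a_j$ are the improvements of $\nu$;
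\item[(c)] $Q_j^\nu=Q_j^{\nu'}$ if $j\ge1$ and $\nu,\nu'$ have the same moments up to degree $4(j-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega$ be the union of the supports, and let $e$ be the first basis vector of $\R^m$. Put
\[
\Lambda=\bigoplus_{\lambda\in\Omega}\lambda I_m,\qquad b_\nu=\bigoplus_{\lambda\in\Omega}\sqrt{\nu\{\lambda\}}\;e .
\]
We run the solver on $(O\Lambda O^\top,Ob_\nu)$, where $O$ is a Haar orthogonal matrix, and let $m\to\infty$. In this proof, $\K_j$, $x^*$, and $\|\cdot\|$ refer to $(\Lambda,b_\nu)$.

\emph{Step 1: revealing the rotation.} Orthogonality in this step is Euclidean. We sample $O$ during the run and maintain the subspace $S$ on which it has been revealed. Given the past, $O$ is a uniformly random isometry from $S^\perp$ to $(OS)^\perp$. Initially $S=\spn\{b_\nu\}$. Let $z_1,z_2,\dots$ be independent standard Gaussian vectors.

If the $l$th query $x$ has a nonzero component orthogonal to $OS$, the preimage of its direction is uniform on the unit sphere of $S^\perp$. We take this preimage to be the direction of the component of $z_l$ orthogonal to $S$, and add it to $S$. Now $O^\top x\in S$. If $\Lambda O^\top x\notin S$, we add this vector to $S$ as well, and map the new direction to a uniform unit vector orthogonal to the previous $OS$. This determines the answer. The output is treated as query $M+1$, which is not answered. By induction, after $k$ products,
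\begin{equation}\label{eq:span}
S\subseteq\spn\{\Lambda^ib_\nu,\ \Lambda^iz_l:\ 0\le i\le k,\ 1\le l\le k\}.
\end{equation}

\emph{Step 2: cost and risk.} Let $\nu$ have $n$ atoms, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Choose an orthonormal basis $d_0,\dots,d_{n-1}$ of $\K_n$ with $\K_j=\spn\{d_0,\dots,d_{j-1}\}$ and $x^*=\sum_j\sqrt{a_j}\,d_j$. Put $\tilde X=O^\top X$ and $\xi_j=\langle\tilde X,d_j\rangle$. The risk is the mean squared error plus $s-1$ times the squared bias. By Jensen's inequality, its bound survives averaging over $O$. So $\E\|\tilde X\|^2$ is bounded uniformly in $m$, and
\begin{equation}\label{eq:coords}
\sum_{j<n}\Big[\operatorname{Var}\xi_j+s\big(\E\xi_j-\sqrt{a_j}\big)^2\Big]\le V\sum_ja_j .
\end{equation}

Let $\mathcal Z_\lambda\subset\R^m$ be spanned by the $\lambda$-blocks of $z_1,\dots,z_n$, and let $\mathcal Z=\bigoplus_\lambda\mathcal Z_\lambda$. Let $\epsilon_m$ be the largest length of the projections of $e$ onto the spaces $\mathcal Z_\lambda$. Then $\E\epsilon_m^2\le|\Omega|n/m\to0$. Every block of a vector $x\in\K_n$ is a multiple of $e$. For $z\in\mathcal Z$, this gives $|\langle x,z\rangle|\le\epsilon_m\|x\|\|z\|$, and hence $\|x+z\|^2\ge(1-\epsilon_m^2)\|z\|^2$. On the event $M<j$, Step 1 gives $\tilde X\in\K_j+\mathcal Z$. Since $d_j\perp\K_j$,
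\[
|\xi_j|\,\mathbf 1\{M<j\}\le\epsilon_m(1-\epsilon_m^2)^{-1/2}\|\tilde X\|\longrightarrow0\quad\text{in probability}.
\]

Pass to a subsequence of $m$ along which $(M,\xi_0,\dots,\xi_{n-1})$ converges in distribution in $(\mathbb N_0\cup\{\infty\})\times\R^n$ for every $\nu$ in the family. Set $Q_j^\nu=\lim\PP(M\ge j)$. Fatou's lemma gives (a). The means of the $\xi_j$ converge and their second moments are lower semicontinuous, so the limit law satisfies \eqref{eq:coords}. Under that law, $\xi_j$ vanishes outside an event of probability $p=Q_j^\nu$. If $p>0$, the Cauchy--Schwarz inequality gives $\operatorname{Var}\xi_j\ge(\E\xi_j)^2(1-p)/p$. The $j$th term of \eqref{eq:coords} is then at least
\[
\min_{c\in\R}\Big[c^2\,\frac{1-p}{p}+s(c-\sqrt{a_j})^2\Big]=a_j\ell(p).
\]
If $p=0$, the term equals $sa_j=a_j\ell(0)$. This proves (b).

\emph{Step 3: dependence on the moments.} Let $k=j-1$. The event $M\ge j$ is determined by the seed, the right-hand side, and the first $k$ answers. Up to that point, Step 1 uses only linear combinations and Euclidean inner products of the vectors in \eqref{eq:span}. So $\PP(M\ge j)$ is the expectation of a $[0,1]$-valued function of their Gram matrix, and this function does not depend on $\nu$.

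Let $Z_\lambda\in\R^{m\times k}$ be the $\lambda$-block of $[z_1,\dots,z_k]$. The Gram matrix is determined by the moments of $\nu$ up to degree $2k$, the matrices $W_\lambda=Z_\lambda^\top Z_\lambda$, and the numbers
\begin{equation}\label{eq:cross}
b_\nu^\top\Lambda^iz_l=\sum_{\lambda\in\Omega}\sqrt{\nu\{\lambda\}}\,\lambda^i(Z_\lambda)_{1l},\qquad i\le2k,\quad l\le k .
\end{equation}
Given $W_\lambda$, the first row of $Z_\lambda$ is distributed as $(W_\lambda/m)^{1/2}$ applied to the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\R^m$. For fixed $k$, these coordinates converge in total variation to a standard Gaussian vector \cite{DF}. Also $W_\lambda/m\to I$ in probability. At a total variation cost of $o(1)$, we may therefore replace the first rows by standard Gaussian vectors independent of each other and of all $W_\lambda$. The numbers \eqref{eq:cross} then form a centered Gaussian vector with covariances $\mathbf 1\{l=l'\}\int\lambda^{i+i'}d\nu$, where $i+i'\le4k$. The resulting law of the Gram matrix is the same for $\nu$ and $\nu'$, which proves (c).
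\end{proof}

\subsubsection{The optimal trade-off}

\begin{theorem}\label{thm:main}
Let $\kappa>1$, $1\le s\le\infty$, and $0<V<s$. In each of the Euclidean, energy, and residual norms,
\[
\frac{\Phi_s(V)}{\tau}-1\;\le\;C_s(\kappa,V)\;\le\;\frac{\Phi_s(V)}{\tau}.
\]
The damped Chebyshev estimator achieves the upper bound. In the energy norm, CG truncated by \eqref{eq:RR} with $Q_j=Q(j\tau)$ also satisfies the risk constraint, with $\E M\le\Phi_s(V)/\tau+1$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. The energy errors of CG are at most those of \eqref{eq:momentum}, so by Lemma~\ref{lem:risk} its risk is no larger. It uses at most $\sum_{j\ge0}Q(j\tau)$ products on average.

For the lower bound, apply Lemma~\ref{lem:transfer} to any feasible solver and to the spectral measure $\nu$ from Lemma~\ref{lem:hard}. Parts (a) and (b) give $1+\cost(\nu)\ge\sum_{j\ge0}Q_j^\nu\ge(\Phi_s(V)-\epsilon)/\tau$. Let $\epsilon\to0$.
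\end{proof}

The same function governs the setting of minimal residual methods.

\begin{corollary}\label{cor:general}
In \eqref{eq:problem}, replace $\Sys$ by all real square systems with singular values in $[\mu,L]$. Count each product with $A$ or $A^\top$ once, and use the norm $\|Ax\|_2$. Then the optimal expected cost differs from
\[
2\Phi_s(V)/\tau_2,\qquad \tau_2:=\log\frac{\kappa+1}{\kappa-1},
\]
by at most one. The same holds for the subclass of symmetric, possibly indefinite, systems.
\end{corollary}

\begin{proof}
Apply Definition~\ref{def:DC} to $A^\top Ax=A^\top b$. Its spectrum lies in $[\mu^2,L^2]$, and its energy norm is $\|Ax\|_2$. The expected cost is $Q_0+2\sum_{j\ge1}Q_j\le1+2\Phi_s(V)/\tau_2$.

For the lower bound, take $\nu$ from Lemma~\ref{lem:hard} for $[\mu^2,L^2]$ and $\beta=2$, with improvements $a_j$. Split each atom at $\lambda$ equally between $\pm\sqrt\lambda$ to obtain $\tilde\nu$. For this symmetric measure, the minimum in \eqref{eq:improve} is attained by an even polynomial. So $\tilde\nu$ has improvement $0$ at index $2j$ and $a_j$ at index $2j+1$. Lemmas~\ref{lem:transfer} and~\ref{lem:hard} give $\tau_2\sum_{j\ge0}Q_{2j+1}^{\tilde\nu}\ge\Phi_s(V)-\epsilon$. By monotonicity, $1+\cost(\tilde\nu)\ge2\sum_{j\ge0}Q_{2j+1}^{\tilde\nu}$.
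\end{proof}

\subsection{Adapting without diminishing returns}\label{sec:adaptive}
The probabilities in Theorem~\ref{thm:main} are fixed in advance, which is wasteful when CG converges quickly. We now adapt them to the system. In this subsection and the next, $s=\infty$, $\beta=1$, and $0<V\le1$.

\begin{definition}
A solver is \emph{certified} if it is unbiased and satisfies $\E\|X-x^*\|_A^2\le V\|x^*\|_A^2$ on every system in $\Sys$. A certified solver is \emph{$\Gamma$-competitive} if
\[
\cost(\nu)\le\Gamma\,\big(1+\cost'(\nu)\big)
\]
for every spectral measure $\nu$ on $[\mu,L]$ and the cost function $\cost'$ of every certified solver.
\end{definition}

The competitor may be designed for the particular $\nu$. We compare costs on spectral measures because a solver could store the solution of one particular system and verify it with one product.

Our rule uses the Gauss--Radau bound on the CG error \cite{GM}, computed by the recurrence of Meurant and Tich\'y \cite{MT}. If CG terminates at step $n$, define for indices below $n$
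\begin{equation}\label{eq:radau}
G_0=\frac{\rho_0}{\mu},\qquad \frac1{G_{j+1}}=\frac1{G_j-a_j}+\frac{\mu}{\rho_{j+1}},\qquad
\gamma_j=\frac{G_j}{a_0+\dots+a_{j-1}+G_j}.
\end{equation}
The number $\gamma_j$ is available before step $j$. We include proofs of the facts we need about this bound.

\begin{lemma}\label{lem:radau}
We have $J(a,\rho)\succeq\mu I$ if and only if $a_j<G_j$ for $j<n-1$ and $a_{n-1}\le G_{n-1}$. For a system in $\Sys$, the following hold.
\begin{itemize}
\item[(a)] $E_j/E_0\le\gamma_j$ for $j<n$, and $\gamma_{j+1}\le(1-1/\kappa)\gamma_j$ for $j<n-1$.
\item[(b)] For $k<n$, the system $J\big((a_0,\dots,a_{k-1},G_k),(\rho_0,\dots,\rho_k)\big)$ belongs to $\Sys$.
\item[(c)] If $\psi\ge0$ is nonincreasing on $(0,1]$, then $\sum_{j<n}a_j\psi(\gamma_j)\le E_0\int_0^1\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
Eliminate $\phi_0,\phi_1,\dots$ in turn from the form $\sum_j(\phi_j-\phi_{j+1})^2/a_j-\mu\sum_j\phi_j^2/\rho_j$ of $J-\mu I$. At stage $j$, the terms containing $\phi_j$ are $(\phi_j-\phi_{j+1})^2/a_j-\phi_j^2/G_j$. For $\phi_{j+1}\ne0$, they are bounded below exactly when $a_j<G_j$, with minimum $-\phi_{j+1}^2/(G_j-a_j)$. At the last stage $\phi_n=0$, and equality is allowed. This proves the criterion.

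(a) The inequalities $G_{j+1}<G_j-a_j$ and $a_{n-1}\le G_{n-1}$ give $E_j\le G_j$, hence $E_j/E_0\le\gamma_j$. They also give $\gamma_{j+1}\le(1-a_j/G_j)\gamma_j$. Finally, $G_j\le\rho_j/\mu$ and $\rho_j/a_j\le J_{jj}\le L$, so $a_j/G_j\ge1/\kappa$.

(b) The criterion gives the lower spectral bound. The matrix arises from a leading block of $J(a,\rho)$ by weakly decreasing its last diagonal entry, which gives the upper bound.

(c) By (a), $a_j\psi(\gamma_j)\le E_0\int_{E_{j+1}/E_0}^{E_j/E_0}\psi$. Sum over $j$.
\end{proof}

By Lemma~\ref{lem:risk}, the variance of truncated CG is linear in $u_j=1/Q_j-1$. We can therefore divide the variance budget between a minimax part and an adaptive part.

\begin{definition}
Fix $0<\eta<1$. Let $u_j^\circ$ be the sequence $u_j$ of Definition~\ref{def:DC} for $s=\infty$ and variance $(1-\eta)V$. The \emph{Radau roulette estimator} is CG truncated by \eqref{eq:RR} with
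\begin{equation}\label{eq:rule}
Q_j=\frac1{1+u_j^\circ+\psi(\gamma_j)},\qquad
\psi(\gamma)=\eta\delta\Big(\frac V\gamma\Big)^{1-\delta}\mathbf 1\{\gamma\le V\},\qquad
\delta=\frac1{2+2\log\kappa}.
\end{equation}
\end{definition}

These probabilities are nonincreasing by Lemma~\ref{lem:radau}(a). Algorithm~\ref{alg:radau} needs no look-ahead and adds a constant number of scalar operations to each CG step.

\begin{algorithm}[ht]
\caption{Radau Roulette$(V,\eta)$}\label{alg:radau}
\begin{algorithmic}[1]
\STATE Draw $\upsilon$ uniformly from $(0,1)$, set $X:=0$, and initialize CG at zero
\FOR{$j=0,1,\dots,$ until $r_j=0$}
\STATE Compute $G_j$, $\gamma_j$, and $Q_j$ from \eqref{eq:radau} and \eqref{eq:rule}
\STATE If $\upsilon>Q_j$, leave the loop
\STATE Perform CG step $j$, and set $X:=X+(x_{j+1}-x_j)/Q_j$
\ENDFOR
\RETURN $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
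The Radau roulette estimator is certified. Its expected cost is at most $1+\Phi_\infty((1-\eta)V)/\tau$ on every system in $\Sys$, and it is $22\eta^{-1}(1+\log\kappa)$-competitive.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:risk}, the estimator is unbiased with variance $\sum_ja_ju_j^\circ+\sum_ja_j\psi(\gamma_j)$. Theorem~\ref{thm:main} bounds the first sum by $(1-\eta)VE_0$. Lemma~\ref{lem:radau}(c) bounds the second by $\eta VE_0$. The bound on the cost follows from $Q_j\le1/(1+u_j^\circ)$.

Now fix $\nu$. Put $\pi_j=\gamma_j/(\gamma_j+V)$ for $j<n$ and $\pi_j=0$ for $j\ge n$. This sequence is nonincreasing. We first show that every certified solver satisfies
\begin{equation}\label{eq:instance}
\sum_{j\ge0}\pi_j\le1+2\cost'(\nu).
\end{equation}
Apply Lemma~\ref{lem:transfer} to that solver, with the family consisting of $\nu$ and the spectral measures $\nu_k$ of the systems in Lemma~\ref{lem:radau}(b). The improvement of $\nu_k$ at index $k$ is $G_k$. By Lemma~\ref{lem:transfer}(b),
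\[
G_k\big(1/Q_k^{\nu_k}-1\big)\le V(a_0+\dots+a_{k-1}+G_k),\qquad\text{so}\qquad Q_k^{\nu_k}\ge\pi_k .
\]
For $j\ge1$ and $k=2j-1<n$, Lemma~\ref{lem:J} shows that $\nu$ and $\nu_k$ share moments up to degree $4j-3$. Hence $Q_j^\nu=Q_j^{\nu_k}\ge Q_k^{\nu_k}\ge\pi_{2j-1}$. It follows that $\cost'(\nu)\ge\sum_{j\ge1}\pi_{2j-1}\ge\frac12\sum_{j\ge1}\pi_j$, which gives \eqref{eq:instance}.

The expected cost of our estimator is $\sum_{j<n}Q_j$, with $Q_j$ from \eqref{eq:rule}. We split the indices into three groups.
\begin{itemize}
\item If $\gamma_j>V$, then $Q_j\le1\le2\pi_j$.
\item If $\kappa^{-2}V\le\gamma_j\le V$, then $\eta\delta Q_j\le(\gamma_j/V)^{1-\delta}\le\kappa^{2\delta}\gamma_j/V\le2\mathrm e\,\pi_j$.
\item If $\gamma_j<\kappa^{-2}V$, then $\eta\delta Q_j\le(\gamma_j/V)^{1/2}$. By Lemma~\ref{lem:radau}(a), these bounds sum to at most $\kappa^{-1}\sum_{i\ge0}(1-1/\kappa)^{i/2}\le2$.
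\end{itemize}
With \eqref{eq:instance}, we obtain $\eta\delta\cost(\nu)\le2\mathrm e\sum_j\pi_j+2\le4\mathrm e\,(1+\cost'(\nu))$. The claim follows because $8\mathrm e<22$.
\end{proof}

\subsection{The logarithm is necessary}\label{sec:log}
A solver that does not know when CG will terminate must divide its variance budget among about $\log\kappa$ time scales. A competitor designed for one system can concentrate its budget on the right scale. The systems that exhibit this obstruction even have diminishing returns.

\begin{theorem}\label{thm:log}
There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<V\le1$, every $\Gamma$-competitive certified solver has $\Gamma\ge c\log\kappa$.
\end{theorem}

\begin{proof}
Put $a_0=1/V$ and $G_0=a_0+4$. For $j\ge1$, put
\[
a_j=j^{-1/2}-(j+1)^{-1/2}\ge\tfrac16j^{-3/2},\qquad G_j=2j^{-1/2}.
\]
The recurrence \eqref{eq:radau} holds if we choose
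\[
\rho_0=\mu G_0,\qquad\rho_1=4\mu,\qquad\rho_j=\mu G_j(G_{j-1}-a_{j-1})/a_{j-1}=O(\mu\sqrt j)\quad(j\ge2).
\]
Let $J_k$ be the matrix \eqref{eq:J} of the first $k$ pairs, and let $\nu_k$ now denote its spectral measure. Since $a_j<G_j$, Lemma~\ref{lem:radau} gives $J_k\succeq\mu I$. The diagonal entries $\rho_j(1/a_{j-1}+1/a_j)$ are $O(\mu(j+1)^2)$, uniformly in $V\le1$. As $J_k$ is positive definite and tridiagonal, $\|J_k\|_2\le C\mu k^2$ for an absolute constant $C$. Thus $J_1,\dots,J_n$ belong to $\Sys$ for $n=\lfloor\sqrt{\kappa/C}\rfloor$.

For each $k\le n$, consider CG truncated with $Q_j=1/(1+\psi_k(\gamma_j))$, where
\[
\psi_k(\gamma)=\tfrac16k^{-1/4}\max\{\gamma/(2V),\,k^{-1/2}\}^{-3/2}.
\]
Since $\int_0^\infty\psi_k=V$, this solver is certified by Lemmas~\ref{lem:risk} and~\ref{lem:radau}(c). On $\nu_k$, we have $\gamma_j\le G_j/a_0=2Vj^{-1/2}$ for $1\le j<k$. Its cost there is at most
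\[
1+6k^{1/4}\sum_{1\le j<k}j^{-3/4}\le1+24\sqrt k .
\]
A $\Gamma$-competitive solver must therefore have $\cost(\nu_k)\le26\,\Gamma\sqrt k$ for all $k\le n$.

Apply Lemma~\ref{lem:transfer} to this solver and $\nu_1,\dots,\nu_n$. For $1\le j\le n/2$, parts (c) and (a), together with Lemma~\ref{lem:J}, give
\[
jQ_j^{\nu_n}=jQ_j^{\nu_{2j}}\le\cost(\nu_{2j})\le37\,\Gamma\sqrt j .
\]
Since $\sum_{j\ge1}a_j=1$, part (b) gives $\sum_{1\le j<n}a_j/Q_j^{\nu_n}\le V(1/V+1)+1\le3$. Combining the two bounds,
\[
3\ge\sum_{1\le j\le n/2}\frac{a_j\sqrt j}{37\,\Gamma}\ge\frac{\log(n/2)}{222\,\Gamma}.
\]
The choice of $n$ proves the claim.
\end{proof}

\section{Consequences}
The comparisons in this section follow from the formulas above. They are not simulations.

\subsection{Speed-variance trade-off}
Table~\ref{tab:values} compares the three basic costs. By \eqref{eq:Phiinf} and \eqref{eq:Phi1}, as $V\to0$,
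\begin{align*}
\Phi_\infty(V)-\arcosh(V^{-1/2})&\to\tfrac32(\sqrt3-1)-\tfrac12\log2\approx0.7515,\\
\Phi_1(V)-\arcosh(V^{-1/2})&\to\tfrac\pi4-\tfrac12-\tfrac12\log2\approx-0.0612 .
\end{align*}
For large $\kappa$ and small $V$, unbiasedness thus adds about $0.376\sqrt\kappa$ products to the Chebyshev count. If only the mean squared error matters, stopping CG by the $\cos^2$ law in \eqref{eq:laws} saves about $0.031\sqrt\kappa$ products, and no algorithm saves more to leading order. For fixed $V\ge1/2$ and $\kappa\to\infty$, the product of cost and relative second moment of an optimal unbiased solver satisfies
\[
(1+V)\,C_\infty(\kappa,V)\sim\tfrac{3\sqrt3}{4}\sqrt\kappa .
\]

\begin{table}[ht]
\centering
\caption{Worst-case expected cost, in units of $1/\tau\approx\sqrt\kappa/2$ products}\label{tab:values}
\smallskip
\begin{tabular}{|c|c|c|c|}\hline
$V$ & Randomized, $\Phi_1$ & Chebyshev bound & Unbiased, $\Phi_\infty$\\ \hline
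$1/2$ & 0.785 & 0.881 & 1.732\\
$10^{-1}$ & 1.753 & 1.818 & 2.586\\
$10^{-2}$ & 2.932 & 2.993 & 3.746\\
$10^{-4}$ & 5.237 & 5.298 & 6.050\\ \hline
\end{tabular}
\end{table}

\subsection{Comparison with RR-CG and AS-CG}
For $s=\infty$, the objective in Lemma~\ref{lem:profile}(b) exceeds its minimum by at least $(p-Q(t))^2/p\ge(p-Q(t))^2$. Keeping this term in \eqref{eq:duality} shows the following. If fixed probabilities $Q_j$ give truncated CG a relative variance of at most $V$ on all of $\Sys$, then
\[
\int_0^\infty\big(Q_{\lfloor t/\tau\rfloor}-Q(t)\big)^2dt\le\tau\sum_{j\ge0}Q_j-\Phi_\infty(V).
\]
For fixed $V$ and $\kappa\to\infty$, the $\sech^2$ law is therefore the only limiting profile that minimizes the mean truncation index. The exponential laws of RR-CG lose a constant factor, with or without an initial deterministic phase.

The truncation problem of \cite{LS} minimizes $\sum_ja_j(1/Q_j-1)$ over nonincreasing probabilities with a given sum. By Lemma~\ref{lem:transfer}(a) and (b), its trade-off curve bounds every unbiased solver, up to one product, even if the solver is designed for the given spectral measure. Under diminishing returns, the optimality of the AS-CG probabilities thus extends beyond roulette estimators.

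\section{Conclusions}
The function $\Phi_s(V)/\tau$ plays the role of the Chebyshev bound for randomized linear solvers. It gives the minimax expected cost to within one matrix-vector product, from mean squared error to exact unbiasedness, and a three-term recurrence attains it. For unbiased solvers with a guaranteed variance, the best possible competitive ratio is of order $\log\kappa$, and a Gauss--Radau truncation of CG achieves it without diminishing returns. We have not treated rounding errors, or dimensions that are small compared with the cost.

\end{document}
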